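# Distributed Integer Balancing over One-Way Links: Near-Linear Time for Bounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study integer weight balancing under interval constraints in a strongly connected digraph whose edges are also its only communication links. Each link carries $O(\log n)$ bits per step in the direction of the edge, and a node is not told where its outgoing links lead. The $n$ nodes share a clock, have private random bits, and know $n$ and a bound $U\le n^{O(1)}$ on the weight limits. Whenever positive integer balanced weights exist within the limits, our algorithm finds them with high probability in $\tilde O(nU^2)$ steps over reliable links. If packets suffer arbitrary delays up to an unknown bound $\bar\tau$, and independent drops with an unknown probability at most $q<1$, a robust version converges with probability one. With high probability it does so within $\tilde O(nU^2(\bar\tau+\frac1{1-q}))$ steps. For $2\le U\le\mathrm{polylog}\,n$, this is optimal up to polylogarithmic factors. We also prove that $\Omega(n\min\{\sqrt U,n\}/\log n)$ steps are necessary over reliable links when $U\ge3$. Thus, over reliable links in this model, worst-case time $n^{1+o(1)}$ is attainable exactly when $U=n^{o(1)}$.

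## I. INTRODUCTION

In many distributed systems, a component can transmit to another component without being able to hear it. The interconnection topology of such a system is a digraph, and a reply to a message may have to travel through the whole network.

A weighted digraph is *balanced* if the incoming and outgoing weights have equal sums at every node. Balanced weights are used in consensus and distributed optimization, and they describe steady flows in traffic and commodity networks. When each weight must be an integer in a prescribed interval, finding them is the integer feasible circulation problem.

Without upper limits, balancing is possible with communication only along the edges [2]–[4]. With upper limits, a node may need its in-neighbors to lower their weights. The finite-time algorithms of [1], [5] therefore assume that every link works in both directions. Rikos and Hadjicostis [1] prove convergence under delays and under packet drops. They leave two questions for future work: how to proceed when the communication topology matches the physical one, and how many steps their algorithm needs. Hadjicostis and Domínguez-García [6], [7] allow directed communication, but compute real-valued flows asymptotically.

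In this paper, we ask how fast the integer problem can be solved over one-way links with short packets. Flooding the entire instance takes $O(m)$ steps for $m$ edges, which can be of order $n^2$. We know of no better bound in this model, even for weights in $\{1,2\}$. If nodes are also told the identities of their out-neighbors, the $\tilde O(\sqrt n)$ broadcast rounds of Forster and de Vos [8] can be simulated by flooding in $\tilde O(n^{3/2})$ steps. Flow algorithms for the usual CONGEST model, such as [9], rely on two-way links.

Our results concern feasible instances with limits in $\{1,\dots,U\}$, in the randomized model of Section II.

1. Over reliable one-way links, $\tilde O(nU^2)$ steps suffice with high probability, whatever the density of the digraph (Theorem 3).
2. Unknown bounded delays and independent drops multiply this time by $\tilde O(\bar\tau+\frac1{1-q})$, and convergence occurs with probability one (Theorem 4). This factor is necessary (Theorem 6).
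3. Polynomial dependence on $U$ is unavoidable when nodes do not know where their links lead. For $U\ge n^2$, flooding is optimal in the worst case up to a logarithmic factor (Theorem 5).

The starting observation is that feasibility itself provides return bandwidth. Since lower limits are positive, at most $U$ times as many edges enter a set of nodes as leave it. Two obstacles remain. First, the return routes are unknown and may be too numerous to announce. We construct routes of increasing bandwidth, each time using the narrower routes to discover and install the wider ones (Theorem 2). Second, a single reply can take $n$ steps, so we can afford only polylogarithmically many successive exchanges. We therefore replace iterative weight adjustment by one elimination pass and one substitution pass.

Several ingredients are known. Digraphs with a bounded ratio between the two directions of each cut were studied in [10]. Sampling by edge strength is due to Benczúr and Karger [11], and was extended to such digraphs in [12], [13]. Our strength estimation follows the contraction scheme of [14]. Representing the boundary behavior of a flow problem by a random matrix is an idea used by Kratsch and Wahlström [15]. Sparse subgraphs that preserve connectivity from a root go back to Lovász [16], and scheduling by random delays to Leighton, Maggs and Rao [17]. The closest routing result we know is [18], which broadcasts over two-way links at a rate governed by the global edge connectivity. Theorem 2 uses one-way links, and its rate is governed by the connectivity of each communicating pair.

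Section II gives the notation and the model, and Section III relates feasibility to the topology. Section IV develops the routing algorithm, and Section V the balancing algorithm. Section VI handles delays and drops. Section VII proves the lower bounds, and Section VIII concludes.

## II. NOTATION AND BACKGROUND

A *word* has $O(\log n)$ bits, and $\tilde O$ hides factors polylogarithmic in $n$. *With high probability* (w.h.p.) means with probability at least $1-n^{-c}$, for any constant $c\ge1$ chosen in advance. Hidden constants may depend on $c$, and $C$ denotes a sufficiently large constant. We use standard Chernoff bounds, including the following form for a sum $Z$ of independent variables in $[0,1]$ and $x>0$:

$$\Pr\{|Z-\mathbb EZ|\ge \tfrac12\mathbb EZ+x\}\le2e^{-x/5}.\tag{1}$$

### A. Graph-Theoretic Notions

Let $G=(V,E)$ be a strongly connected digraph with $n\ge2$ nodes and $m$ edges. An edge $x\to y$ has *tail* $x$ and *head* $y$. There are no loops, and no two edges have the same tail and head. For $S\subseteq V$, let $\bar S=V\setminus S$, and let $G[S]$ be the induced subgraph.

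For nonnegative edge weights $g$ and disjoint sets $S,S'$, let $g(S,S')$ be the weight of the edges from $S$ to $S'$. Put $d_g(S)=g(S,\bar S)+g(\bar S,S)$. For unit weights we write $m(S,S')$ and $d(S)$. Checking one edge at a time shows that, for arbitrary sets $S,S'$,

$$d_g(S\setminus S')+d_g(S'\setminus S)\le d_g(S)+d_g(S').\tag{2}$$

The remaining notions ignore edge directions. The *$k$-strong components* are the maximal node sets that induce $k$-edge-connected subgraphs, with singletons allowed. They partition $V$. The *strength* $\kappa_e$ of an edge is the largest $k$ for which its ends lie in one $k$-strong component. If $e$ has exactly one end in $S$, then $\kappa_e\le d(S)$. In particular, $\kappa_e<2n$. We use three published facts.

- **(F1)** $\sum_e1/\kappa_e\le n-1$ [11].
- **(F2)** For an integer $\alpha\ge1$, a $k$-edge-connected multigraph on at most $n$ nodes has at most $n^{2\alpha}$ cuts of size at most $\alpha k$ [19].
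- **(F3)** For any weights $g$, one can compute a weighted *Gomory–Hu tree* on $V$ [20]. Removing a tree edge leaves a side $S$ with $d_g(S)$ equal to the weight of that edge. The least value of $d_g(S)$ over sets separating two nodes is the least weight on their tree path.

### B. Modeling One-Way Links, Time Delays and Packet Drops

The nodes start together and share a clock. They have private random bits and need no preassigned identifiers. Each node distinguishes its incident edges by arbitrary local *port numbers*, which do not reveal the other ends. In one step, a node can send one packet of $O(1)$ words on each outgoing edge. There is no other communication.

Over *reliable* links, a packet arrives before the next step, and we call a step a *round*. Over *unreliable* links, each transmission is dropped independently with probability at most $q<1$. A packet that is not dropped suffers an arbitrary additional delay of at most $\bar\tau$ steps. The nodes know neither $q$ nor $\bar\tau$. Links are reliable in Sections IV and V.

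To *flood* a set of messages, each node repeatedly sends, on all outgoing edges, the smallest message it knows and has not yet sent. The following bound is standard [21].

**Proposition 1.** *Over reliable links, flooding delivers $N$ distinct messages of $O(1)$ words to all nodes within $N+n$ rounds.*

*Proof.* Fix a message $z$ and a path $v_0,v_1,\dots$ from a node that holds it. We claim that by round $i+j$, node $v_i$ has sent either $z$ or $j$ smaller messages. This is trivial for $j=0$. By induction on $i+j$, we may assume that by round $i+j-1$ the node has sent exactly $j-1$ smaller messages and has not sent $z$. It then holds an unsent message no larger than $z$. This is $z$ itself if $i=0$, and otherwise it exists by the claim for $v_{i-1}$. The node sends such a message in round $i+j$, which proves the claim. Now take $j=N$. ∎

### C. Problem Formulation

Each edge has integer limits $1\le l_e\le u_e\le U$, known to both of its ends. Real limits can first be rounded inward. All nodes know $n$ and $U$, and $U\le n^{O(1)}$. The tail of each edge must select an integer $f_e\in[l_e,u_e]$ so that every node $v$ has zero *balance*

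$$b_v=\sum_{e\text{ into }v}f_e-\sum_{e\text{ out of }v}f_e .$$

The instance is *feasible* if such weights exist. We count communication steps. Our algorithms use polynomial local time and memory.

## III. CIRCULATION CONDITIONS AND THE CUT RATIO

**Theorem 1** (Hoffman; see [22]). *For integer limits $l\le u$, balanced integer weights within the limits exist if and only if $l(\bar S,S)\le u(S,\bar S)$ for every $S\subseteq V$.*

**Definition 1.** The digraph has *cut ratio at most* $\beta$ if $m(\bar S,S)\le\beta\,m(S,\bar S)$ for every $S\subseteq V$.

In a feasible instance, $m(\bar S,S)\le l(\bar S,S)\le u(S,\bar S)\le U\,m(S,\bar S)$. The cut ratio is therefore at most $U$.

From now on, $\beta,\Delta\in\{1,\dots,U\}$ are commonly known upper bounds on the cut ratio and on $\max_e(u_e-l_e)$, respectively. The choice $\beta=\Delta=U$ is valid for every feasible instance. Note that

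$$d(S)\le2\beta\,m(S,\bar S).\tag{3}$$

## IV. ROUTING ALGORITHM FOR ONE-WAY LINKS

In this section, we show how well-connected nodes can exchange data at a high rate. We describe the algorithm first and then justify its steps. Let $A=O(\log^2n)$, $A\ge1$, be the number in Proposition 3 below. Set

$$L=\lfloor\log_2n\rfloor+1,\qquad \theta=48\beta L,$$

and let $B$ be the least power of two with $B\ge512A\beta L$. A *scale* is a power of two between $1$ and $n$. All nodes process flooded data by the same deterministic rules, so they obtain the same results.

*A. Naming Edges.* Each node draws a random one-word identifier and floods it. The identifiers are distinct w.h.p. Through each outgoing port, the node sends its identifier and the port number. This pair is the *name* of the edge. Both ends know the name, and the head knows both ends.

*B. Sampling Edges.* The head of $e$ obtains a power of two $s_e$ with $s_e\le\kappa_e<8s_e$. It draws an independent uniform *rank* $\rho_e\in\{1,\dots,s_e\}$. For an integer $t\ge1$, let $G_t$ consist of the edges of rank at most $t$. Give these edges weights $w^t_e=\max\{1,s_e/t\}$, and all other edges weight zero. Then $\mathbb Ew^t_e=1$.

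The heads flood the edges of $G_B$ with their weights. Every node computes balanced integer weights $h$ with $w^B\le h\le8\beta w^B$. These auxiliary weights need not respect $l$ and $u$. Define

$$\lambda(x,y)=\min\{d_h(S):x\in S,\ y\notin S\},\qquad\lambda(x,x)=\infty .$$

*C. Selecting Territories.* Fix a scale $k\ge2$ and put $\delta=24\beta k$, so that $\theta k=2\delta L$. Every node computes from $h$ a family of pairs $(X,W)$ with $\emptyset\ne X\subseteq W\subseteq V$. We call $X$ a *core* and $W$ its *territory*. A *split* is an ordered partition $(S,S')$ of $W$ in which both parts meet $X$. The family satisfies the following.

- **(T1)** The cores partition $V$, and each node lies in at most $L$ territories.
- **(T2)** If $\lambda(x,y)>\theta k$, then $x$ and $y$ lie in the same core.
- **(T3)** $d_h(W)\le2\delta L$, and $d_h(W\setminus Y)\ge d_h(W)$ for all $Y\subseteq W\setminus X$.
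- **(T4)** Every split satisfies $h(S,S')\ge\delta$.

The *root* $r$ of the pair is the node of $X$ with the smallest identifier. For an edge $e=x\to y$ of $G[W]$, put

$$\mu_e=\min\{\delta,\lambda(x,r),\lambda(y,r)\}.$$

The *skeleton* $K$ of the pair consists of the edges of $G[W]$ with $\rho_e\le B\mu_e$. The head of an edge can decide locally which skeletons contain it.

*D. Delivering Requests.* A *request* consists of $O(1)$ words that a source $x$ wants to send to a named destination $y$. It carries a scale $k$ such that $k=1$ or $\lambda(x,y)>\theta k$. The *load* of a batch of requests is the sum of their reciprocal scales. Requests with $x=y$ need no transmission.

For $\mu>0$, let $\sigma(\mu)$ be the largest power of two $k\ge2$ with $\theta k<\mu$, or $1$ if there is none. Then

$$1/\sigma(\mu)\le2\theta/\mu .\tag{4}$$

A request between distinct nodes with $\lambda(x,y)\ge\mu$ may use scale $\sigma(\mu)$.

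---

**Algorithm 1: Routing over One-Way Links**

**Initialization.** Perform steps A–C. Then, for each scale $k=2,4,\dots$ in turn, the head of every edge $e$ of every scale-$k$ skeleton reports $e$ to the corresponding root. The report is a request of scale $\sigma(\mu_e)$, and the reports are sent by Deliver$(k/2)$.

**Deliver$(k)$**, for a batch whose scales are at most $k$. If $k=1$, flood the batch. Otherwise:

1. All nodes learn how many scale-$k$ requests start and end at each node.
2. Each scale-$k$ root computes two acyclic integer flows in its skeleton. The first has one unit from the source of each scale-$k$ request in its core to the root. The second has one unit from the root to the destination of each such request.
3. For each skeleton edge $e$, the root creates a request of scale $\sigma(\mu_e)$ that tells the tail of $e$ the two flow values. These requests and all requests of scale below $k$ are sent by a single call to Deliver$(k/2)$.
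4. Tails pass the flow values to heads. The scale-$k$ requests follow the first flow and then the second.

---

### A. Proof of Algorithm Completion

We first establish the properties of the sample.

**Proposition 2.** *W.h.p., the estimates $s_e$ can be obtained in $\tilde O(n)$ rounds.*

*Proof.* The nodes maintain a common partition of $V$, initially into singletons. Let $k$ decrease through the powers of two, from the least one that is at least $n$ down to $1$. We maintain the following invariant after step $k$: each part lies in a $k$-strong component, and each $4k$-strong component lies in a part. Before the first step, the invariant holds for $2k$.

At step $k$, edges between different parts have strength below $8k$. By (F1), there are at most $8kn$ of them. Their heads sample them with probability $p=\min\{1,C\ln n/k\}$ and flood the sample, which has $O(n\log n)$ edges w.h.p. The nodes contract the parts in the sampled graph. They then merge the parts within each $\lceil2pk\rceil$-strong component of the result.

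To check the first half of the invariant, fix in advance a sequence of fewer than $n$ bipartitions that breaks $V$ into its $k$-strong components. Each bipartition cuts fewer than $k$ edges of the set being divided, and none divides a current part. W.h.p., each cuts fewer than $2pk$ sampled edges. If some bipartition divided a merged group, the first to do so would contradict the connectivity of that group.

For the second half, take a $4k$-strong component and contract its intersections with the parts. The result is $4k$-edge-connected or a single node. By (F2) and Chernoff's bound, w.h.p. each of its cuts retains at least half the expected number of edges, hence at least $2pk$. Its parts are therefore merged.

Let $s_e$ be the largest $k$ after whose step the ends of $e$ share a part, or $1$ if there is none. The invariant gives $s_e\le\kappa_e<8s_e$. ∎

**Proposition 3.** *There is $A=O(\log^2n)$ such that w.h.p. the following holds for all integers $t\ge1$. The graph $G_t$ has $O(nt)$ edges, and all disjoint $S,S'\subseteq V$ satisfy*

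$$|w^t(S,S')-m(S,S')|\le\tfrac12m(S,S')+\frac At\big(d(S)+d(S')\big).\tag{5}$$

*Proof.* For $t\ge2n$ all weights equal one, so consider $t<2n$. By (F1), the expected size of $G_t$ is at most $t\sum_e1/s_e\le8nt$. Chernoff's bound gives the first assertion.

Fix $t$, a power of two $k$, and a $k$-strong component $Z$. For disjoint nonempty $S,S'\subseteq Z$, let $D$ be the sum of their cut sizes in $G[Z]$, ignoring directions. Then $D\ge2k$. Put $\alpha=\lceil D/k\rceil\le2D/k$. By (F2), at most $4n^{4\alpha}$ pairs $(S,S')$ have this value of $\alpha$.

Consider the total $w^t$-weight of the edges from $S$ to $S'$ with $s_e=k$. If $k\le t$, it equals its mean. Otherwise it is a sum of independent terms in $[0,k/t]$. By (1), it deviates from its mean by more than half the mean plus $CD\ln n/t$ with probability at most $2n^{-C\alpha/10}$. A union bound covers all $t$, $k$, $Z$ and all pairs.

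Now take arbitrary disjoint $S,S'\subseteq V$. Every edge with $s_e=k$ lies inside a $k$-strong component. Apply the preceding bound to $S\cap Z$ and $S'\cap Z$ whenever both are nonempty. For fixed $k$, the values $D$ sum to at most $d(S)+d(S')$. Summing over the $O(\log n)$ values of $k$ proves (5). ∎

For the rest of the section, assume that the events of Propositions 2 and 3 occur. For $t\ge B$, (3) and (5) give

$$\tfrac14m(S,\bar S)\le w^t(S,\bar S)\le2m(S,\bar S).\tag{6}$$

Hence $G_B$ is strongly connected, and $w^B(\bar S,S)\le8\beta w^B(S,\bar S)$. The weights $w^B$ are integers, so $h$ exists by Theorem 1. Moreover,

$$\tfrac14d(S)\le d_h(S)\le16\beta\,d(S).\tag{7}$$

In particular, $\lambda(x,y)$ is an integer between $1$ and $32\beta n$ for $x\ne y$, so no request needs a scale above $n$.

**Proposition 4.** *If $t\ge B$ and the edge $e=x\to y$ has $\rho_e>t$, then $G_t$ contains at least $t/(8\beta)$ edge-disjoint directed paths from $x$ to $y$.*

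*Proof.* Let $x\in S$ and $y\notin S$. Then $d(S)\ge\kappa_e\ge\rho_e>t$. Every edge leaving $S$ has strength at most $d(S)$, and therefore $w^t$-weight at most $d(S)/t$. By (3) and (6), the total weight of these edges is at least $d(S)/(8\beta)$. Thus at least $t/(8\beta)$ edges of $G_t$ leave $S$. Menger's theorem completes the proof. ∎

**Proposition 5.** *A family satisfying (T1)–(T4) can be computed from $h$ in polynomial time.*

*Proof.* Since $h$ is balanced, the weight leaving a set and the weight entering it both equal half its $d_h$-value. Let $(S,S')$ partition a set $W$. Counting the weight that leaves $S$, and the weight that enters $S'$, gives

$$d_h(S),\ d_h(S')\le2h(S,S')+d_h(W).\tag{8}$$

We process *regions* recursively. A region $R$ of depth $j$ satisfies $d_h(R)\le2\delta j$. The first region is $V$, of depth zero.

To process $R$, start with $X=R$ and an empty list. Choose $W$ to minimize $d_h(W)$ subject to $X\subseteq W\subseteq R$. If (T4) holds, output $(X,W)$. Otherwise take a split with $h(S,S')<\delta$, add its smaller part to the list, remove the nodes of that part from $X$, and choose $W$ again. Each repetition shrinks $X$ and leaves it nonempty. Both choices are minimum cut computations.

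At the end, the listed sets have union $R\setminus X$. Each has at most $|R|/2$ nodes. By (8) and $d_h(W)\le d_h(R)$, each has $d_h$-value at most $2\delta(j+1)$.

If two listed sets intersect, (2) shows that their intersection can be removed from one of them without increasing its $d_h$-value. This preserves the union and reduces the total size. Repeat until the sets are disjoint. The nonempty ones become regions of depth $j+1$.

Regions of equal depth are disjoint, and all depths are below $L$. This proves (T1). Every region has $d_h$-value at most $2\delta L=\theta k$, so two nodes with $\lambda(x,y)>\theta k$ belong to exactly the same regions. A node lies in the core of its deepest region, which proves (T2). Property (T3) follows from the choice of $W$, and (T4) from the stopping rule. ∎

The next proposition is the key step. A skeleton keeps few edges in places that are poorly connected to its root, yet it retains the bandwidth that the core needs.

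**Proposition 6.** *In a skeleton $K$ of scale $k$, every node of $X\setminus\{r\}$ has $k$ edge-disjoint directed paths to $r$, and $k$ edge-disjoint directed paths from $r$.*

*Proof.* By Menger's theorem, it suffices to show that $K$ has at least $k$ edges from $S$ to $S'$ for every split $(S,S')$.

We first show this for $G[W]$. Put $\eta=h(S,S')\ge\delta$. By (8) and (T3), both $d_h(S)$ and $d_h(S')$ are at most $4L\eta$. By (7), $d(S)+d(S')\le32L\eta$. Then (5) yields

$$\tfrac32m(S,S')\ge w^B(S,S')-\frac{32AL\eta}{B}\ge\frac\eta{8\beta}-\frac\eta{16\beta}.$$

Hence $m(S,S')\ge\delta/(24\beta)=k$.

Now delete the edges of $G[W]$ that are not in $K$, one at a time, in order of nonincreasing rank. Suppose that deleting $e=x\to y$ is the first deletion to destroy the property. Just afterwards, every split has at least $k-1$ forward edges. Some split $(S,S')$, with $x\in S$ and $y\in S'$, has exactly $k-1$.

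Write $\mu=\mu_e$ and $t=B\mu$. Since $\rho_e>t$, all edges of $G_t[W]$ are still present. Proposition 4 provides at least $64L\mu$ edge-disjoint paths from $x$ to $y$ in $G_t$. We consider two cases.

*Case 1: $\mu=\delta$.* By (7) and (T3), $d(W)\le8L\delta$. At least $56L\delta\ge k$ of the paths therefore stay in $W$. Each contains an edge from $S$ to $S'$, a contradiction.

*Case 2: $\mu<\delta$.* There is a set $P$ with $d_h(P)=\mu$ that contains $x$ or $y$ and does not contain $r$. It is disjoint from $X$, since otherwise $(P\cap W,W\setminus P)$ would be a split violating (T4).

Put $Y=P\cap W$. Let $a$ be the $h$-weight between $Y$ and $\bar W$, and $b$ the $h$-weight between $Y$ and $W\setminus Y$, counting both directions. Since $d_h(W\setminus Y)=d_h(W)-a+b$, property (T3) gives $a\le b$. Also $b\le d_h(P)=\mu$. Thus $d_h(Y)\le2\mu$, and $d(Y)\le8\mu$ by (7).

Every one of the paths has an end in $Y$, so at least $56\mu$ of them lie entirely in $Y$. Each of these contains an edge from $S\cap Y$ to $S'\cap Y$. Since $Y$ avoids $X$, the partition $(S\cup Y,S'\setminus Y)$ is also a split. Compared with $(S,S')$, it loses at least $56\mu$ forward edges and gains at most $8\mu$. It therefore has fewer than $k-1$, a contradiction. ∎

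**Theorem 2.** *Suppose that $G$ has cut ratio at most $\beta$ and the links are reliable. W.h.p., Algorithm 1 is initialized in $\tilde O(n\beta^2)$ rounds. Afterwards, a batch whose load is at most a commonly known $\Lambda\le n^{O(1)}$ is delivered w.h.p. in $\tilde O(\Lambda+n\beta^2)$ rounds.*

*Proof.* Steps A–C take $\tilde O(nB)=\tilde O(n\beta)$ rounds by Propositions 1–3.

*Control traffic.* Fix a scale $k\ge2$. Consider either the reports made during initialization or the requests created in Step 3. Their scales are permitted by the definition of $\mu_e$. They are at most $k/2$, because $\mu_e\le\delta\le\theta k/2$.

By (4) and the definition of a skeleton, the request for $e$ has load at most $2\theta/\mu_e\le2\theta B/\rho_e$. Grouping ranks by powers of two and using Proposition 3 gives $\sum_e1/\rho_e=O(n\log n)$. Each edge lies in at most $L$ skeletons of scale $k$. The total load is therefore at most a commonly known number

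$$\Lambda_0=O(\theta BLn\log n)=\tilde O(n\beta^2).$$

*Delivery.* Assume that the roots of all scales up to $k$ know their skeletons. Step 1 computes $2n$ sums of locally known numbers. Pipelining them along a directed in-tree of $G_B$ and flooding the results takes $O(n)$ rounds.

By (T2), the source and destination of a scale-$k$ request lie in one core. Let $N_X$ be the number of these requests in core $X$, so that $\sum_XN_X\le k\Lambda$. Spread each request evenly over the $k$ paths of Proposition 6. This gives fractional flows for Step 2 with at most $N_X/k$ on each edge. By flow integrality and cycle cancellation, there are acyclic integer flows with at most $\lceil N_X/k\rceil$ on each edge. By (T1), an edge carries at most $\Lambda+L$ units in each of the two passes of Step 4.

Tails pass the flow values to heads in $O(L)$ rounds. For a given flow, number the units on each edge. Each node lists its supplied and incoming units, and separately its absorbed and outgoing units, in a fixed order based on edge names and unit numbers. The lists have equal length, and the node matches them in order. These matchings decompose the flow into simple paths. A packet needs only its root and its current unit number to follow its path. The root can reproduce all the matchings, so in the second pass it puts each request on a path to the correct destination.

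Divide each pass into phases. Each packet waits an independent uniform number of phases from $\{1,\dots,\lceil\Lambda\rceil+L\}$, and then crosses one edge per phase. The expected number of packets on a given edge in a given phase is at most one. W.h.p., the number is always $O(\log n)$, so phases of $O(\log n)$ rounds suffice.

The time of Deliver$(k)$ therefore satisfies

$$T(k,\Lambda)\le T(k/2,\Lambda+\Lambda_0)+O((\Lambda+n)\log n),\qquad T(1,\Lambda)=O(\Lambda+n).$$

There are $O(\log n)$ scales, so $T(k,\Lambda)=\tilde O(\Lambda+n\beta^2)$.

*Initialization.* The reports for scale $k$ use only smaller scales, whose skeletons are already known to their roots. They have load at most $\Lambda_0$. Induction over the scales completes the proof. ∎

**Remark 1.** By (7), $\lambda(x,y)$ is at least a quarter of the edge connectivity of $x$ and $y$ with directions ignored. Apart from the additive term in Theorem 2, a word sent between two $k$-edge-connected nodes therefore costs $\tilde O(\beta/k)$ rounds.

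## V. INTEGER FLOW BALANCING ALGORITHM

In this section, we use the routing algorithm to merge the nodes into larger and larger groups. Each group passes on a summary that is short compared with the bandwidth available to it.

*A. Encoding the Constraints.* Give each edge $u_e-l_e$ distinct *units*. Assign each unit to the head or the tail, and let $f_e$ be $l_e$ plus the number assigned to the head. Node $v$ then receives $b_v+a_v$ units, where

$$a_v=\sum_{e\text{ out of }v}u_e-\sum_{e\text{ into }v}l_e .$$

The weights are balanced exactly when every $v$ receives $a_v$ units. Feasibility gives $a_v\ge0$, and $\sum_va_v$ is the total number of units.

Let $M$ be a square matrix with one column per unit and $a_v$ rows for each node $v$. An entry in a row of $v$ is zero unless the unit belongs to an edge incident to $v$. All remaining entries are independent and uniform in $\mathbb F_p$, where $p$ is the least prime above $n^{c+3}U$.

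For $Q\subseteq V$, let $M_Q$ consist of the rows of the nodes of $Q$. Let $I(Q)$ be the set of units on edges inside $Q$. The *boundary units* of $Q$ are those on edges with exactly one end in $Q$. Take the vectors in the row space of $M_Q$ that vanish on $I(Q)$. A basis of this space, restricted to the boundary units, is a *table* $T_Q$.

*B. Forming Summaries.* The *record* of a node lists the names, directions and limits of its incident edges. A *summary* of $Q$ is a list of records and tables whose node sets partition $Q$. We define the length of a record to be the degree of its node, and the length of a table with $b$ columns to be $(b+1)^2$. Up to a constant factor, these lengths bound the number of words needed, including column names.

To *compress* a summary is to replace it by $T_Q$. The random entries in the rows of $v$ are drawn by the node that first compresses a summary containing the record of $v$.

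*C. Scheduling the Merges.* All nodes compute the same rooted Gomory–Hu tree for $h$. As in [23], each non-leaf marks as *heavy* the edge to one child with the largest subtree. All other edges are *light*. The *level* of a node is the number of light edges above it, which is at most $\log_2n$. For each level $i$, from the largest to zero, the following *stages* take place.

- **(a)** For each power of two $\gamma\le32\beta n$, in decreasing order, one stage contracts the heavy edges of level $i$ with weight in $[\gamma,2\gamma)$.
- **(b)** If $i>0$, one further stage contracts the light edges between levels $i$ and $i-1$.

A *piece* is a maximal set of nodes joined by contracted edges, and its *holder* is its topmost node. There are $O(\log^2n)$ stages.

---

**Algorithm 2: Integer Balancing over One-Way Links**

**Initialization.** Initialize Algorithm 1 and compute the schedule. Each node is a piece whose summary is its own record.

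**Elimination.** In each stage, every holder that ceases to be a holder does the following.

1. It compresses its summary if this makes the summary shorter.
2. It sends the summary to the holder of the merged piece, using scale $\sigma(\lambda(\text{sender},\text{receiver}))$.

The receiver appends the summaries it gets to its own. After the last stage, the holder of $V$ compresses its summary.

**Substitution.** The stages are traversed in reverse. Each receiver returns an *answer* for every item it was sent. The answer for a table is the set of boundary units assigned to its node set. The answer for a record is the list of weights on the edges of its node. A node that compressed a summary derives the answers for its items by Proposition 7. The answer for $T_V$ is the empty set.

---

### A. Proof of Algorithm Completion

A set $J$ of boundary units *fits* $Q$ if the columns $I(Q)\cup J$ of $M_Q$ form a square nonsingular matrix. The $0\times0$ matrix counts as nonsingular.

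**Proposition 7.** *Suppose that $M$ is nonsingular. Let $Q_1,\dots,Q_s$ partition $Q$, and let $I'$ be the set of units on edges between different parts. From $T_{Q_1},\dots,T_{Q_s}$ one can compute $T_Q$. Given also a set $J$ that fits $Q$, one can compute a partition of $J\cup I'$ into sets $J_i$ that fit $Q_i$.*

*Proof.* The columns $I(Q_i)$ of $M$ are independent and vanish outside the rows of $Q_i$. The rows of $M_{Q_i}$ are also independent. After omitting the columns of units not incident to $Q_i$, invertible row operations therefore bring $M_{Q_i}$ to the form

$$\begin{pmatrix}\mathrm{Id}&*\\0&T_{Q_i}\end{pmatrix},$$

with the identity on $I(Q_i)$. Thus $J_i$ fits $Q_i$ exactly when the columns $J_i$ of $T_{Q_i}$ form a square nonsingular matrix.

Stack the tables $T_{Q_i}$, padding with zero columns, to obtain a matrix $N$. The same row operations bring $M_Q$ to the displayed form, with the identity on $\bigcup_iI(Q_i)$ and with $N$ in the lower right. The set $I'$ consists of the column names that occur in two tables. Eliminating these columns from $N$ gives $T_Q$.

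If $J$ fits $Q$, the columns $J\cup I'$ of $N$ form a nonsingular matrix. The Laplace expansion of its determinant along the $s$ row blocks has a nonzero term. This term partitions the columns into sets $J_i$ with nonsingular blocks, as required. The matroid partition algorithm [22] finds such a partition in polynomial time. ∎

**Proposition 8.** *Under the events of Propositions 2 and 3, each stage of Algorithm 2 has load $\tilde O(n\beta\Delta)$.*

*Proof.* We claim that for each sending piece $Q$ there is a number $\gamma\ge1$ with

$$d_h(Q)\le4\gamma,\qquad\lambda(\text{sender},\text{receiver})\ge\gamma .$$

In a stage of type (b), $Q$ is a full subtree and the receiver is the parent of its holder. Take $\gamma$ to be the weight of the edge between them, and apply (F3).

In a stage of type (a), take the $\gamma$ of that stage. The piece consists of a segment of a heavy path and all light subtrees attached to the segment. At most two tree edges leave it. Both have weight below $2\gamma$, since they were not contracted earlier. Thus $Q$ is a subtree or a difference of two subtrees, and (F3) and (2) give $d_h(Q)\le4\gamma$. The tree path to the receiver consists of heavy edges of weight at least $\gamma$. This proves the claim.

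By (7), $d(Q)\le16\gamma$. Since $G$ has no parallel edges, the records of $Q$ have total length at most $2|Q|^2+d(Q)$. Compression is used only when it shortens a summary, so the summary that is sent is no longer than this. It is also no longer than $T_Q$, whose length is at most $(\Delta d(Q)+1)^2$. Its length is therefore

$$O\big(\min\{|Q|^2+\gamma,\ \Delta^2\gamma^2\}\big)=O(\Delta\gamma|Q|),$$

where we used $\min\{x^2,y^2\}\le xy$.

By (4), sending the summary has load $O(\theta\Delta|Q|)$. The sending pieces of a stage are disjoint, so the total is $O(\theta\Delta n)$. Answers are at most a constant factor longer than their items, so the same bound holds during substitution. ∎

**Theorem 3.** *Consider a feasible instance of the problem in Section II, with reliable links. W.h.p., Algorithm 2 finds balanced integer weights within the limits in $\tilde O(n\beta(\beta+\Delta))$ rounds. In particular, $\tilde O(nU^2)$ rounds suffice.*

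*Proof.* Lengths do not depend on the entries of $M$, so neither do the decisions to compress. Hence $M$ has the stated distribution.

Regard its random entries as variables. A feasible assignment matches the rows of each node to the units it receives, and so contributes a monomial to $\det M$. Different matchings give different monomials. Thus $\det M$ is a nonzero polynomial of degree at most $n^2U$. By the Schwartz–Zippel bound [24], it vanishes with probability at most $n^2U/p$. So $M$ is nonsingular w.h.p., which means that the empty set fits $V$.

Repeated use of Proposition 7 partitions all units into sets $J_v$ that fit the singletons $\{v\}$. Each $J_v$ consists of exactly $a_v$ units on edges incident to $v$. The resulting weights lie within the limits and are balanced. The set $J_v$ determines the weights of all edges at $v$, and $v$ obtains them as the answer for its record.

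The running time follows from Theorem 2 and Proposition 8, applied to $O(\log^2n)$ stages. ∎

## VI. ROBUST INTEGER FLOW BALANCING ALGORITHM

We now allow delays and drops at the same time. Let Algorithm 2 run for a fixed number of rounds, given by Theorem 3. A node that meets inconsistent data, or ends without weights within its limits, outputs its lower limits.

---

**Algorithm 3: Robust Integer Balancing**

**Initialization.** Set $f_e=l_e$ on every edge.

**Iteration.** In epoch $j=1,2,\dots$, the nodes simulate the following rounds.

1. Tails send their current weights to heads. Nodes with nonzero balance raise an alarm, which is relayed for $n$ rounds.
2. All nodes run Algorithm 2 with fresh random bits.
3. Nodes that raised or heard an alarm adopt the output of this run. The others keep their weights.

Each round is simulated by a frame of $2^{j+1}$ steps. On each edge, the packet of the round, possibly blank, is sent in each of the first $2^j$ steps. Nothing is sent in the remaining steps. The head uses the first packet that arrives during the frame, or a blank if none arrives.

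---

### A. Proof of Algorithm Completion

**Theorem 4.** *Consider a feasible instance of the problem in Section II, with unreliable links. With probability one, after finitely many steps of Algorithm 3 the weights are balanced and never change again. W.h.p., this happens within*

$$\tilde O\Big(n\beta(\beta+\Delta)\Big(\bar\tau+\frac1{1-q}\Big)\Big)$$

*steps. One may always take $\beta=\Delta=U$.*

*Proof.* Let $R=\tilde O(n\beta(\beta+\Delta))$ be the number of rounds in an epoch. Call epoch $j$ *clean* if $2^{j-1}\ge\bar\tau$ and, in every frame, at least one copy survives on every edge. In a clean epoch, no packet from an earlier frame arrives, so the simulation is exact. Balanced weights are then left unchanged. Unbalanced weights are replaced at all nodes by the output of Algorithm 2.

The survival condition fails with probability at most $mRq^{2^j}$. These bounds are summable, so almost surely all but finitely many epochs are clean. Independently in each epoch, with probability at least $1/2$, the fresh random bits are such that Algorithm 2 would succeed over reliable links. Almost surely this occurs infinitely often, which proves the first assertion.

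Let $j_0$ be the first epoch with $2^{j_0}\ge2\bar\tau+C\ln n/(1-q)$. Since $q\le e^{-(1-q)}$, w.h.p. all epochs from $j_0$ on are clean and the run in epoch $j_0$ succeeds. This epoch ends within $2^{j_0+2}R$ steps. ∎

## VII. LOWER BOUNDS

In this section, an algorithm *takes time $T$* if, on every feasible instance with the given parameters, its weights at step $T$ solve the problem with probability at least $2/3$. Both bounds hold even with unique identifiers, shared randomness and unlimited local computation.

**Theorem 5.** *For $U\ge3$, every algorithm in the model of Section II takes time $\Omega(n\min\{\sqrt U,n\}/\log n)$, even over reliable links.*

*Proof.* For $n\ge5$, put

$$a=\min\{\lfloor\sqrt{U/3}\rfloor,\lfloor(n-2)/3\rfloor\},\qquad g=\lfloor n/(3a+2)\rfloor .$$

Arrange $g$ gadgets in a ring. Each has an entry, an exit, and nodes $x_i,y_i,z_i$ for $1\le i\le a$. For all $i,j$, the edges are as follows.

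| Edge | Allowed weights |
|---|---|
| entry $\to x_i$ | $3a$ |
| $x_i\to y_j$ and $x_i\to z_j$ | $1$ or $2$ |
| $y_j\to$ exit | $a$ |
| $z_j\to$ exit | $2a$ |
| exit $\to$ next entry | $3a^2$ |

Any leftover nodes subdivide one edge of the last kind. All limits are at most $U$. The unique solution puts weight $1$ on each edge $x_i\to y_j$ and weight $2$ on each edge $x_i\to z_j$.

For each gadget and each pair $(i,j)$, one bit decides which of the ports $2j-1,2j$ of $x_i$ leads to $y_j$. The other port leads to $z_j$. The initial knowledge of the nodes does not depend on these $ga^2$ bits. However, the correct outputs of the nodes $x_i$ reveal them.

By averaging, we can fix the randomness so that the algorithm succeeds at time $T$ on at least two thirds of the bit vectors. Suppose that two successful vectors produce the same $T$ packets on the edge entering the first gadget. The entry and the nodes $x_i$ of that gadget then behave identically in both executions. Their outputs are correct, so the bits of the gadget agree. The whole gadget therefore behaves identically, and the same packets enter the second gadget. Continuing around the ring shows that the two vectors are equal.

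A single edge has at most $2^{O(T\log n)}$ packet sequences of length $T$. Hence $T=\Omega(ga^2/\log n)=\Omega(na/\log n)$. ∎

**Remark 2.** With two-way links, these instances are solved in one round, because each $y_j$ and $z_j$ can announce the weight it needs. The proof also uses the assumption that a tail is not told where its ports lead. Theorem 5 makes no claim about a model in which that information is supplied.

**Theorem 6.** *For $U\ge2$, every algorithm over unreliable links takes time $\Omega(n(\bar\tau+\frac1{1-q}))$ in the worst case.*

*Proof.* Take the cycle $v_1\to\dots\to v_n\to v_1$. The edge $v_n\to v_1$ has a fixed weight, equal to $1$ or $2$ with equal probability. All other edges allow both values. Node $v_{n-1}$ must select the fixed value.

Drop each packet with probability $q$, and delay every other packet by $\bar\tau$. Couple the two executions by using the same random bits and the same drops. Node $v_{n-1}$ cannot distinguish them until a chain of successful transmissions from $v_1$ has reached it. The earliest such chain takes $(n-2)\bar\tau$ steps plus a sum of $n-2$ independent geometric variables, each of mean $1/(1-q)$. By Chebyshev's inequality, this sum exceeds half its mean with probability $1-O(1/n)$. Before step $(n-2)(\bar\tau+\frac1{2(1-q)})$, the success probability is therefore at most $1/2+O(1/n)$. ∎

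## VIII. CONCLUSIONS

We have shown that randomized nodes that know $n$ and $U$ can solve feasible instances of constrained integer balancing over one-way links, with logarithmic-size packets, in $\tilde O(nU^2)$ reliable rounds. For $2\le U\le\mathrm{polylog}\,n$, Theorems 4 and 6 determine the worst-case time under delays and drops to be $\tilde\Theta(n(\bar\tau+\frac1{1-q}))$. Over reliable links, Theorems 3 and 5 show that time $n^{1+o(1)}$ is possible in this model if and only if $U=n^{o(1)}$.

The exact dependence on $U$ remains open. For $3\le U\le n^2$, the complexity lies between $n\sqrt U$ and $\min\{nU^2,n^2\}$, up to polylogarithmic factors. It also remains open whether near-linear time can be achieved deterministically, or with only a few words of memory per incident edge.
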